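\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textit{Definition}}
\newcommand{\ZB}{\mathbb{Z}_B}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\dbf}{\mathbf{d}}

\title{Cache-Aided Multi-User PIR from PDAs:\\ A Short Proof with One Mask per Multicast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cache-aided multi-user private information retrieval (MuPIR), $K$ users with caches each fetch one of $N$ files from $B\geq 2$ non-colluding servers that all store the library, and no server may learn anything about the demands. Vaidya and Rajan showed that every placement delivery array (PDA) gives such a scheme, and computed its expected download rate, subpacketization level and upload cost. In their proof each user first rebuilds and cancels the PIR answers meant for other users, and then solves a single-user PIR problem of its own. We give a shorter, self-contained proof of their theorem, for every PDA and all $B\geq2$ and $N\geq1$. We keep their transmissions and change the way they are decoded. For each integer of the PDA, the $B$ answers are ordinary coded caching multicasts with one common mask added, and every user of the multicast can read off that mask. No PIR answer has to be rebuilt, and the number of packet additions needed to decode does not grow with $N$. Privacy, upload cost and rate then follow together from a translation argument known from single-user PIR.
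\end{abstract}

\section{Introduction}\label{sec:intro}
Private information retrieval (PIR) goes back to Chor \emph{et al.}~\cite{Chor}. It asks how a user can obtain a file from several servers while each server stays ignorant of which file was wanted. Sun and Jafar~\cite{SunJafar} determined the least possible download for replicated, non-colluding servers.

Coded caching~\cite{MAN} lowers the download in another way, by using stored content to make one transmission serve several users. Zhang \emph{et al.}~\cite{Zhang} combined the two problems into cache-aided multi-user PIR (MuPIR). Vaidya and Rajan~\cite{VR} then obtained a MuPIR scheme from an arbitrary placement delivery array. Their main theorem is the subject of this paper.

\subsubsection*{Notations}
We write $[n]=\{1,\ldots,n\}$, and $\ZB$ for the integers modulo $B$. The symbol $\oplus$ is bitwise addition modulo $2$. Empty sums are zero.

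\subsection{Coded Caching}
In the model of Maddah-Ali and Niesen~\cite{MAN}, files are cut into subfiles, and each user stores some of them before the demands are known. The server later broadcasts sums of requested subfiles, which we call \emph{multicasts}. Each intended receiver of a multicast has stored all of its terms but one, and so learns that term.

\subsection{Placement Delivery Arrays}
Yan \emph{et al.}~\cite{Yan} record such a scheme in one array, with a row for each subfile index and a column for each user.

\begin{definition}
A $(K,F,Z,S)$ placement delivery array (PDA) is an $F\times K$ array $[p_{f,k}]$ with entries in $\{*\}\cup[S]$ such that:
\begin{enumerate}
\item[C1.] Every column contains exactly $Z\geq0$ stars.
\item[C2.] Every $s\in[S]$ is used.
\item[C3.] If distinct cells $(f,k)$ and $(f',k')$ hold the same integer, then $p_{f',k}=p_{f,k'}=*$.
\end{enumerate}
\end{definition}

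Condition C3 forces equal integers into different rows and different columns. Let $\Kcal_s$ be the set of columns containing $s$, so that exactly $|\Kcal_s|$ cells hold $s$. Without privacy, user $k$ stores the subfiles whose rows are starred in column $k$. Multicast $s$ is the sum, over the cells $(f,k)$ holding $s$, of subfile $f$ of the file wanted by user $k$.

\subsection{Private Information Retrieval}
For one user without a cache, the optimal download is $1+B^{-1}+\cdots+B^{-(N-1)}$ times the file size~\cite{SunJafar}. Tian, Sun and Chen~\cite{TSC} reach this value in expectation with $B-1$ packets per file. They append an all-zero dummy packet to each file, ask each server for a sum of one packet from every file, and leave out a sum that consists of dummies. Zhou \emph{et al.}~\cite[Sec.~3]{Zhou} write queries of this kind as translates of a random vector with zero sum, which makes their privacy evident. We use all of these ideas.

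\subsection{Cache-Aided Private Information Retrieval}
Tandon~\cite{Tandon} settled the case of one user whose cache is known to the servers. For several users, the product design of~\cite{Zhang} incorporates the code of~\cite{SunJafar} into the multicasts of~\cite{MAN}, and Rajput and Rajan~\cite{Rajput} lowered its subpacketization level. The scheme of~\cite{VR} instead incorporates the code of~\cite{TSC} into the multicasts of any PDA. Its proof undoes these two layers one after the other.

\subsection{Our Contributions}
\begin{itemize}
\item We prove~\cite[Theorem~1]{VR} in full, without using any earlier result.
\item The new step is to treat everything that is added to a multicast for the sake of privacy, on behalf of all its users, as one unknown packet. Correctness then comes from the single identity~\eqref{eq:mask}. The rebuilding of other users' answers and the separate interference term of each user both drop out.
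\item The resulting decoder reads only cached packets of demanded files. It recovers a subfile served by multicast $s$ with at most $B|\Kcal_s|-1$ packet additions, whatever the number of files.
\end{itemize}
The placement, queries and answers are not new: they are those of~\cite{VR}, with the queries written in the form of~\cite{Zhou}. The rate, subpacketization level and upload cost are therefore unchanged.

\section{System Model}\label{sec:model}
We use the model of~\cite{VR}. There are $B\geq2$ non-colluding servers, indexed by $\ZB$. Each holds the library $\Wcal=(W_1,\ldots,W_N)$ of independent $L$-bit files. As usual, $L$ is a multiple of the number of packets per file. There are $K$ users.

\subsubsection*{Placement Phase}
Before any demand is known, user $k$ stores a function $\Zcal_k$ of the library, of at most $ML$ bits.

\subsubsection*{Private Delivery Phase}
User $k$ wants $W_{d_k}$. The demand vector $\dbf=(d_1,\ldots,d_K)$ is independent of $\Wcal$ and may have any distribution. The users jointly choose a query $Q_b$ for each server $b$. The server broadcasts an answer $A_b$, which is a function of $Q_b$ and $\Wcal$. We require
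\begin{align}
I(\dbf;Q_b,\Wcal)&=0 &&\text{for all } b\in\ZB &&\text{(privacy)},\label{eq:privacy}\\
H\big(W_{d_k}\,\big|\,\dbf,\Zcal_k,(Q_b,A_b)_{b\in\ZB}\big)&=0 &&\text{for all } k\in[K] &&\text{(correctness)}.\label{eq:correct}
\end{align}

\subsubsection*{Rate} The expected total length of the answers, divided by $L$.

\subsubsection*{Subpacketization level} The number of packets into which a file is cut.

\subsubsection*{Upload cost} The sum $\sum_{b}H(Q_b)$.

\section{Main Results}\label{sec:main}
The first part of the following theorem is~\cite[Theorem~1]{VR}. Its last sentence is a by-product of our proof.

\begin{theorem}\label{th:main}
Let $B\geq2$ and $N\geq1$, take any $(K,F,Z,S)$ PDA, and put
\begin{equation}\label{eq:R}
R=\frac{S}{F}\Bigg(1+\frac1S\sum_{s\in[S]}\bigg(\frac1B+\frac1{B^2}+\cdots+\frac1{B^{|\Kcal_s|(N-1)}}\bigg)\Bigg).
\end{equation}
There is a MuPIR scheme for $B$ servers, $N$ files and $K$ users with $M/N=Z/F$ that has
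\begin{itemize}
\item rate $\min\{N-M,R\}$,
\item subpacketization level at most $(B-1)F$,
\item upload cost at most $BK(N-1)\log_2B$ bits.
\end{itemize}
When $R\leq N-M$, both bounds are attained, and user $k$ decodes a subfile $f$ with $p_{f,k}=s$ by at most $B|\Kcal_s|-1$ packet additions, reading from its cache only packets of demanded files.
\end{theorem}

\begin{proof}
If $N-M<R$, use the trivial scheme, as in~\cite{Zhang,VR}. Cut each file into $F$ parts, let every user store the first $Z$ parts of every file, and let one server broadcast all the other parts. This needs no queries and has rate $N(F-Z)/F=N-M$. Otherwise use the scheme of rate $R$ in Section~\ref{sec:general}.
\end{proof}

\textbf{Remark:} For the $(1,1,0,1)$ PDA, the theorem asserts the existence of a rate-optimal single-user PIR code with the parameters of~\cite{TSC}. Any proof must therefore supply such a code. In ours, decoding for many users needs only one further step, a single application of C3.

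\subsection{Comparison with the Proof in~\cite{VR}}
The decoder of~\cite{VR} works in two stages. First, for every server and every other user of the multicast, it rebuilds an $N$-term PIR answer from the cache and subtracts it. Second, it splits what remains into a desired packet and an interference term belonging to the decoding user, and removes that term by comparing servers.

Of the $N$ terms in each rebuilt answer, $N-1$ are the same at every server. They would disappear in the comparison anyway. We leave them in place, together with the user's own interference, and never need to know what their sum consists of. Table~\ref{tab:compare} lists the differences.

\begin{table}[ht]
\centering
\begin{tabular}{|p{0.26\textwidth}|p{0.32\textwidth}|p{0.30\textwidth}|}
\hline
 & Proof in~\cite{VR} & This proof\\
\hline\hline
Correctness & Isolate a single-user PIR problem, then solve it & One identity, \eqref{eq:mask}\\
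\hline
Interference terms & One for each cell of the PDA that holds an integer & One for each integer\\
\hline
Cached files needed & All $N$ & Only the demanded ones\\
\hline
Additions per subfile, counting dummy terms & $BN(|\Kcal_s|-1)+B-1$, as written & $B(|\Kcal_s|-1)+B-1$\\
\hline
Privacy, upload cost and rate & Three calculations, with Bayes' rule for privacy & Read off from one bijection, as in~\cite{Zhou}\\
\hline
\end{tabular}
\caption{The two proofs of Theorem~\ref{th:main}.}\label{tab:compare}
\end{table}

\section{The Achievable Scheme}\label{sec:scheme}
We start with a small case. The general proof in Section~\ref{sec:general} does not depend on it.

\subsection{Example}
Take $B=N=3$ and the $(2,2,1,1)$ PDA
\[
\begin{bmatrix}*&1\\1&*\end{bmatrix}.
\]
File $n$ has four packets $W_n(f,j)$ with $f,j\in\{1,2\}$, and we set $W_n(f,0)=0$. User $k$ stores the packets with $f=k$. Entry $(k,n)$ of a query names a packet of file $n$, in the subfile that user $k$ lacks, and the server adds up the six packets named. For $\dbf=(1,2)$, one possible choice of queries is
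\[
Q_0=\begin{bmatrix}\mathbf0&1&2\\1&\mathbf1&1\end{bmatrix},\qquad
Q_1=\begin{bmatrix}\mathbf1&1&2\\1&\mathbf2&1\end{bmatrix},\qquad
Q_2=\begin{bmatrix}\mathbf2&1&2\\1&\mathbf0&1\end{bmatrix}.
\]
Only the bold entries change. The other four contribute the same sum $c$ to every answer, so
\[
A_0=c\oplus W_2(1,1),\qquad
A_1=c\oplus W_1(2,1)\oplus W_2(1,2),\qquad
A_2=c\oplus W_1(2,2).
\]
User~1 has stored $W_2(1,1)$ and finds $c$ from $A_0$. User~2 has stored $W_1(2,2)$ and finds the same $c$ from $A_2$. With $c$ removed, the answers are ordinary multicasts and both users decode. Neither of them looks at its stored part of $W_3$.

\subsection{General Description}\label{sec:general}

\subsubsection*{\textbf{Placement Phase}}
Cut $W_n$ into $(B-1)F$ equal packets $W_n(f,j)$, with $f\in[F]$ and $j\in\ZB\setminus\{0\}$, and set $W_n(f,0)=0$. User $k$ stores every packet $W_n(f,j)$ with $p_{f,k}=*$. By C1 this takes $ZNL/F=ML$ bits.

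\subsubsection*{\textbf{Private Delivery Phase}}
Let $\Qcal_b$ be the set of $K\times N$ matrices over $\ZB$ in which every row sums to $b$. Let $D\in\Qcal_1$ have ones in the positions $(k,d_k)$ and zeros elsewhere. The users draw $V$ uniformly from $\Qcal_0$, independently of $(\dbf,\Wcal)$, and send
\[
Q_b=V+bD
\]
to server $b$. A server that receives $Q$ broadcasts, for $s=1,\ldots,S$ in turn, the packet
\begin{equation}\label{eq:answer}
X_s(Q)=\bigoplus_{(f,k):\,p_{f,k}=s}\ \bigoplus_{n\in[N]}W_n\big(f,Q(k,n)\big).
\end{equation}
It skips $s$ if the rows of $Q$ indexed by $\Kcal_s$ are all zero.\footnote{Skipping is decided separately for each $s$. This is the rule used in the example and in the rate calculation of~\cite{VR}, although the general description there mentions only the case in which all $K$ rows vanish.} The users know the queries, so they know which packets were skipped, and these packets equal $0$.

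\subsubsection*{Decoding}
Only the entries $(k,d_k)$ of $Q_b$ depend on $b$. Hence, with $v_k=V(k,d_k)$,
\begin{equation}\label{eq:mask}
X_s(Q_b)=c_s\oplus\bigoplus_{(f,k):\,p_{f,k}=s}W_{d_k}(f,v_k+b)\qquad\text{for all } b\in\ZB,
\end{equation}
where the mask $c_s$ collects the terms of~\eqref{eq:answer} with $n\neq d_k$ and does not depend on $b$.

Suppose user $k$ lacks subfile $f$, so that $p_{f,k}=s$ for some $s$. By C3, every other cell holding $s$ lies in a row that this user has stored. Removing those terms from~\eqref{eq:mask} gives the user $c_s\oplus W_{d_k}(f,j)$ for every $j=v_k+b\in\ZB$. The value at $j=0$ is $c_s$, and adding it to the other values gives the subfile. This proves~\eqref{eq:correct}. It takes $B(|\Kcal_s|-1)+(B-1)=B|\Kcal_s|-1$ additions and involves only demanded files.

\subsubsection*{Privacy, Upload cost and Rate}
Adding $bD$ maps $\Qcal_0$ bijectively onto $\Qcal_b$. So, given any values of $\dbf$ and $\Wcal$, the query $Q_b$ is uniform on $\Qcal_b$: its $K$ rows are independent, and each is uniform on the $B^{N-1}$ vectors with sum $b$. Thus $\dbf$, $\Wcal$ and $Q_b$ are mutually independent, which gives~\eqref{eq:privacy}. The upload cost is $\sum_b\log_2|\Qcal_b|=BK(N-1)\log_2B$.

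A zero row has sum $0$, and $\Kcal_s\neq\emptyset$ by C2. So only server $0$ can skip $s$, and it does so with probability $B^{-|\Kcal_s|(N-1)}$. Each packet has $L/((B-1)F)$ bits, and therefore the rate is
\[
\sum_{s\in[S]}\frac{B-B^{-|\Kcal_s|(N-1)}}{(B-1)F}
=\frac1F\sum_{s\in[S]}\ \sum_{i=0}^{|\Kcal_s|(N-1)}B^{-i}=R.
\]
This completes the proof of Theorem~\ref{th:main}. \hfill$\square$

\section{Conclusion}
We have reproved the theorem of~\cite{VR} by reading its scheme as ordinary PDA delivery under one mask per multicast. The dummy packet reveals the mask to every user of the multicast, so the answers never have to be separated into single-user PIR problems. This shortens the proof and makes the number of packet additions in decoding independent of $N$. We have not addressed the exact optimality of the rate, subpacketization level or upload cost for several users, which was left open in~\cite{VR}.

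\end{document}
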